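# A SHORT PROOF OF ROCKAFELLAR'S GLOBAL SADDLE-POINT THEOREM FOR THE AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved in 1974 that the augmented Lagrangian of a nonconvex program has a global saddle point under three hypotheses: a quadratic growth condition, uniqueness of the optimal solution in a strong sense, and the standard second order sufficiency conditions at that solution. A short direct proof is given under the same hypotheses. It uses only Taylor's formula for the original data and the minimum of one continuous function on the unit sphere. The augmented Lagrangian is never differentiated or expanded, no lemma of Finsler–Debreu type is needed, and an adequate penalty parameter is given by a formula. Proofs of the accompanying duality theorems are included.

**1. Introduction.** Given a nonempty set $S\subset R^n$ and functions $f_0:S\to R$ and $f=(f_1,\dots,f_m):S\to R^m$, consider the problem

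$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ subject to } x\in S,\ f(x)\le 0 .$$

Inequalities between vectors are understood componentwise. The ordinary Lagrangian of (P) is $f_0(x)+y\cdot f(x)$. For $(y,r)\in T=R^m\times(0,+\infty)$, the augmented Lagrangian is

$$L(x,y,r)=\min_{u\ge f(x)}\{f_0(x)+y\cdot u+r|u|^2\}. \tag{1.1}$$

The minimum occurs at $u_i=\max\{f_i(x),-y_i/2r\}$, so this is the function defined in [11, (1.3)]. It leads to the dual problem

$$\text{(D)}\qquad \text{maximize } g(y,r)=\inf_{x\in S}L(x,y,r)\ \text{ over } (y,r)\in T .$$

Rockafellar's paper [11] culminates in the following result (its Theorem 6 and Corollary 6.1). Let (P) satisfy the quadratic growth condition, let $\bar x$ be its unique optimal solution in the strong sense, and let the second order sufficiency conditions hold at $\bar x$ with multiplier vector $\bar y$. Then (P) is stable of degree 2, and for all large $\bar r$ the pair $(\bar y,\bar r)$ solves (D) and satisfies

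$$L(x,\bar y,\bar r)\ge L(\bar x,\bar y,\bar r)\ge L(\bar x,y,r)\quad\text{for all } x\in S,\ (y,r)\in T. \tag{1.2}$$

The terms are defined below. Neither strict complementarity nor a constraint qualification is assumed. Our aim is a simpler proof of this result, which appears here as Theorem 3.

The usual route begins with a local theorem, going back to Arrow, Gould and Howe [1] in the strictly complementary case: $L(\cdot,\bar y,r)$ has a local minimum at $\bar x$ when $r$ is large. The difficulty is that $L$ need not be twice differentiable. In [11] the constraints are sorted into three classes, a piecewise quadratic expansion of $L$ is established on a neighborhood depending on $r$, and $r$ is chosen by an argument of Finsler–Debreu type (cf. [3]). A localized perturbation function then connects the local theorem with the global one.

For later treatments of the local theorem, see Hestenes [8], who argues with normalized sequences and a diverging penalty parameter, as well as Rockafellar [12, Thm. 7.4] and Fernández and Solodov [6]. Mohammadi, Mordukhovich and Sarabi [10] and Hang and Sarabi [7, Thm. 4.1] extend it to wider classes of problems by computing second subderivatives of $L$. Dolgopolik [4], [5] has made the passage from local to global into a general localization principle.

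The present proof skips the local theorem. Normalize so that $\bar x=0$ and $f_0(0)=0$. In (1.1), only the pairs $(x,u)$ with $f_0(x)+\bar y\cdot u<0$ can spoil the saddle point, and this set of pairs does not depend on $r$. For such a pair the ordinary Lagrangian is negative, while all of $f_0(x),\dots,f_m(x)$ are bounded above by a constant times $|u|$. When $u$ is small, the hypotheses then force $|x|=O(|u|)$. The ordinary Lagrangian is therefore $O(|u|^2)$, and the penalty term absorbs it. The expansion of $L$, the compactness argument for choosing $r$, and the localized perturbation function all drop out.

The ingredients have precedents. Treating the objective as one more constraint, through $\max\{f_0,\dots,f_m\}$, is a classical device; see Ioffe [9]. Bounds $|x|=O(|u|)$ for solutions of perturbed problems are a staple of sensitivity analysis [2]. Closest in spirit is the work of Shapiro and Sun [14], who derive the existence of augmented Lagrange multipliers from hypotheses on approximate solutions of perturbed problems. (The attributions to [2], [6], [8], [9], [12], [13] and [14] rest on recollection and on the accounts in [4], [5] and [7].) What is offered here is the direct argument in §4. The theorems themselves are Rockafellar's.

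The proof of Theorem 3 uses only the elementary facts (2.1)–(2.3) and Theorem 1. Corollary 1.1 and §3 recover the other duality theorems of [11] from the same estimate and are not needed in §4. No result from the references is used in any proof.

**2. Bounds for the dual objective.** The perturbation function of (P) is

$$p(u)=\inf\{f_0(x)\mid x\in S,\ f(x)\le u\},$$

with $\inf\emptyset=+\infty$. Interchanging the infima over $x$ and $u$ gives

$$g(y,r)=\inf_{u\in R^m}\{p(u)+y\cdot u+r|u|^2\}\le\liminf_{u\to0}p(u)\le p(0)=\inf(\mathrm P), \tag{2.1}$$

where $u=0$ is allowed in the lower limit.

If $x$ is feasible, then $\sup_T L(x,\cdot,\cdot)=f_0(x)$: the choice $u=0$ in (1.1) gives $L\le f_0(x)$, and equality holds at $y=0$. If $x$ is infeasible, then $L(x,0,r)\to+\infty$ as $r\to+\infty$. Now (1.2) says precisely that $g(\bar y,\bar r)=\sup_T L(\bar x,\cdot,\cdot)$. It is therefore equivalent to

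$$\bar x \text{ is feasible and } g(\bar y,\bar r)=f_0(\bar x). \tag{2.2}$$

By (2.1), $\bar x$ then solves (P) and $(\bar y,\bar r)$ solves (D).

The *quadratic growth condition* requires $L(\cdot,0,\rho)$ to be bounded below on $S$ for some $\rho>0$. By (2.1), this means that for some real $q$,

$$p(u)\ge q-\rho|u|^2\quad\text{for all } u\in R^m. \tag{2.3}$$

Its role is to make large perturbations irrelevant. The following estimate is implicit in the proofs of [11, Thms. 2 and 5]; compare [13, Thm. 11.61], [14, Lemma 3.1] and [4, Prop. 3].

THEOREM 1. *Assume* (2.3). *Let $y\in R^m$, $\alpha\in R$, $s\ge0$ and $\tau>0$ be such that*

$$p(u)\ge\alpha-y\cdot u-s|u|^2\quad\text{for } |u|<\tau. \tag{2.4}$$

*Then $g(y,r)\ge\alpha$ whenever*

$$r\ge\max\{s,\ \rho+|y|/\tau+|\alpha-q|/\tau^2\}.$$

*Proof.* We need $p(u)+y\cdot u+r|u|^2\ge\alpha$ for all $u$. For $|u|<\tau$ this follows from (2.4). For $|u|\ge\tau$ it follows from (2.3), because then $r|u|^2\ge\rho|u|^2+|y||u|+|\alpha-q|$. ∎

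COROLLARY 1.1 ([11, Thm. 2]). *Under the quadratic growth condition, every $y\in R^m$ satisfies*

$$\lim_{r\to+\infty}g(y,r)=\sup(\mathrm D)=\liminf_{u\to0}p(u)>-\infty .$$

*If the condition fails, then $\sup(\mathrm D)=-\infty$.*

*Proof.* Under (2.3) the lower limit is at least $q$. Any real $\alpha$ below it satisfies (2.4) with $s=0$ and some $\tau$, so Theorem 1 and (2.1) give the equalities. For the last assertion, suppose some $g(y,r)$ is finite. Since $y\cdot u\le|y|^2/4+|u|^2$, formula (2.1) yields (2.3) with $q=g(y,r)-|y|^2/4$ and $\rho=r+1$. ∎

**3. Stability and the duality relations.** Following [11], call (P) *stable of degree $k$* if some real function $\pi$ of class $C^k$ on an open neighborhood of $0\in R^m$ satisfies

$$\pi\le p \text{ on that neighborhood},\qquad \pi(0)=p(0). \tag{3.1}$$

THEOREM 2 ([11, Thms. 4 and 5]). *Assume the quadratic growth condition.*

(i) *The values $\inf(\mathrm P)$ and $\sup(\mathrm D)$ are finite and equal if and only if* (P) *is stable of degree* 0.

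(ii) *A vector $\bar y$ satisfies $g(\bar y,\bar r)=\inf(\mathrm P)$ for some $\bar r>0$ if and only if $\bar y=-\nabla\pi(0)$ for some $C^2$ function $\pi$ satisfying* (3.1). *In particular, $\inf(\mathrm P)=\max(\mathrm D)$ if and only if* (P) *is stable of degree* 2.

*Proof.* (i) A continuous $\pi$ in (3.1) makes $p(0)$ finite and equal to $\liminf_{u\to0}p(u)$, so Corollary 1.1 applies. Conversely, let the two values be finite and equal, and put

$$\varphi(t)=\sup_{r>0}\{g(0,r)-rt\},\qquad t\ge0 .$$

This function is convex and lower semicontinuous. By (2.3) and Corollary 1.1, $q-\rho t\le\varphi(t)\le\varphi(0)=p(0)$. Hence $\varphi$ is finite and continuous on $[0,+\infty)$. By (2.1), $\pi(u)=\varphi(|u|^2)$ satisfies (3.1).

(ii) If $g(\bar y,\bar r)=p(0)$, this value is finite, because $g<+\infty$ and $p(0)\ge q$. By (2.1) we may take $\pi(u)=p(0)-\bar y\cdot u-\bar r|u|^2$. Conversely, Taylor's formula for $\pi$ gives (2.4) with $\alpha=p(0)$ and $y=-\nabla\pi(0)$. Theorem 1 and (2.1) finish the proof. ∎

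COROLLARY 2.1 ([11, Cor. 5.2]). *Assume the quadratic growth condition and stability of degree* 2. *Then* (D) *has an optimal solution, and* (1.2) *holds exactly when $\bar x$ solves* (P) *and $(\bar y,\bar r)$ solves* (D).

*Proof.* Combine Theorem 2(ii) with (2.2). ∎

*Remark.* Theorem 2 spells out two provisos left tacit in [11]. Finiteness is needed in (i), since $f_0\equiv0$, $f_1\equiv1$ makes both values $+\infty$. The description of dual solutions in (ii) needs the absence of a gap. Indeed, for $S=[0,1]$, $f_1(x)=x$, $f_0(0)=1$ and $f_0=0$ elsewhere, every pair $(0,r)$ solves (D), but no continuous $\pi$ satisfies (3.1).

**4. Second order conditions and the global saddle point.** A sequence $(x^k)$ in $S$ is *asymptotically feasible* if $\limsup_k f_i(x^k)\le0$ for $i=1,\dots,m$. Let $v$ be the infimum of $\limsup_k f_0(x^k)$ over all such sequences. Those which attain $v$ are called *asymptotically minimizing*.

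Such sequences exist whenever (P) is feasible. To obtain one, take real numbers $\alpha_k>v$ tending to $v$. For each $k$, a late term of a suitable asymptotically feasible sequence provides a point $x^k$ with $f_0(x^k)<\alpha_k$ and $f_i(x^k)<1/k$ for $i\ge1$.

An optimal solution $\bar x$ is *unique in the strong sense* if all asymptotically minimizing sequences converge to it. The *second order sufficiency conditions* on $\bar x$ and $\bar y$ are as follows:

(a) $\bar x\in\operatorname{int}S$, and $f_0,\dots,f_m$ are of class $C^2$ near $\bar x$;

(b) $f(\bar x)\le0$, $\bar y\ge0$, $\bar y\cdot f(\bar x)=0$, and the function $\ell=f_0+\bar y\cdot f$ has $\nabla\ell(\bar x)=0$;

(c) the matrix $H=\nabla^2\ell(\bar x)$ satisfies $z\cdot Hz>0$ for each $z\ne0$ such that, for all $i\ge1$ with $f_i(\bar x)=0$,

$$z\cdot\nabla f_i(\bar x)\le0,\quad\text{with equality if } \bar y_i>0. \tag{4.1}$$

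THEOREM 3 ([11, Thm. 6 and Cor. 6.1]). *Assume the quadratic growth condition. Let $\bar x$ be an optimal solution to* (P) *which is unique in the strong sense, and let* (a), (b), (c) *hold for $\bar x$ and $\bar y$. Then* (P) *is stable of degree* 2. *Moreover, for every sufficiently large $\bar r$, the pair $(\bar y,\bar r)$ solves* (D) *and the global saddle-point relation* (1.2) *holds.*

*Proof.* Translating $x$ and subtracting a constant from $f_0$, assume $\bar x=0$ and $f_0(0)=p(0)=0$. Put

$$V(x)=\max_{0\le i\le m}f_i(x),\qquad J=\{i\mid 0\le i\le m,\ f_i(0)=0\},\qquad c=\max\{1,|\bar y|\}.$$

Note that the objective is included in both $V$ and $J$.

*Step 1: the sufficiency conditions.* The continuous function

$$\mu(z)=\max\Big\{\tfrac12\,z\cdot Hz,\ \max_{i\in J}\,z\cdot\nabla f_i(0)\Big\}$$

is positive on the unit sphere. Indeed, with $\bar y_0=1$, condition (b) gives $\sum_{i\in J}\bar y_i\,z\cdot\nabla f_i(0)=0$. If $z\cdot\nabla f_i(0)\le0$ for all $i\in J$, every term of this sum vanishes, so (4.1) holds and $z\cdot Hz>0$.

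Let $2\delta>0$ be the minimum of $\mu$ on the sphere. Since $\ell(0)=0$ and $\nabla\ell(0)=0$, Taylor's formula provides $\varepsilon>0$ such that, for $0<t<\varepsilon$, $|z|=1$ and $i\in J$,

$$\big|\ell(tz)/t^2-\tfrac12\,z\cdot Hz\big|\le\delta,\qquad \big|f_i(tz)/t-z\cdot\nabla f_i(0)\big|\le\delta .$$

Consequently every $x$ with $|x|<\varepsilon$ satisfies

$$\ell(x)\ge\delta|x|^2\quad\text{or}\quad V(x)\ge\delta|x|, \tag{4.2}$$

and also, with $M=\tfrac12\|H\|+\delta$,

$$\ell(x)\ge-M|x|^2. \tag{4.3}$$

*Step 2: strong uniqueness.* There is an $\eta>0$ such that

$$x\in S,\ V(x)<\eta\quad\Longrightarrow\quad|x|<\varepsilon. \tag{4.4}$$

Indeed, an asymptotically minimizing sequence converges to $0$, where $f_0$ is continuous, so $v=0$. Any sequence in $S$ with $V(x^k)<1/k$ is therefore asymptotically minimizing, and cannot have $|x^k|\ge\varepsilon$ for all $k$.

*Step 3: the estimate.* Let $x\in S$, $f(x)\le u$ and $|u|<\eta/c$. We claim that

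$$f_0(x)+\bar y\cdot u\ge-s|u|^2,\qquad\text{where } s=Mc^2/\delta^2. \tag{4.5}$$

We may suppose that the left side is negative. Then $f_0(x)\le|\bar y||u|$, and $f_i(x)\le|u|$ for $i\ge1$. Together with $\bar y\ge0$, this gives

$$V(x)\le c|u|<\eta\qquad\text{and}\qquad \ell(x)\le f_0(x)+\bar y\cdot u<0 .$$

By (4.4), $|x|<\varepsilon$. The first alternative in (4.2) is excluded, so $\delta|x|\le V(x)\le c|u|$. Now (4.3) yields

$$f_0(x)+\bar y\cdot u\ \ge\ \ell(x)\ \ge\ -M|x|^2\ \ge\ -s|u|^2 ,$$

which is (4.5).

Taking the infimum over $x$ in (4.5), we obtain $p(u)\ge-\bar y\cdot u-s|u|^2$ for $|u|<\eta/c$. Thus (P) is stable of degree 2. By Theorem 1 with $\alpha=0$ and $\tau=\eta/c$, together with (2.1), we have $g(\bar y,\bar r)=0=f_0(\bar x)$ whenever

$$\bar r\ge\max\Big\{\frac{Mc^2}{\delta^2},\ \rho+\frac{c|\bar y|}{\eta}+\frac{c^2|q|}{\eta^2}\Big\}. \tag{4.6}$$

Here $q$ and $\rho$ are constants in (2.3) for the normalized problem. This establishes (2.2), and with it the remaining assertions. ∎

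A small example shows why the objective must be included in $V$.

*Example.* Take $S=[-\tfrac12,\tfrac12]$, $f_0(x)=-x-x^2$ and $f_1(x)=x$. Theorem 3 applies with $\bar x=0$ and $\bar y=1$. Since $\ell(x)=-x^2$, the first alternative in (4.2) fails at every $x\ne0$. The second is supplied by the constraint when $x>0$, and by the objective when $x<0$, where $f_0(x)\ge|x|/2$.

*Remark 1.* Equality constraints require only changes of notation. For each such constraint, impose $u_i=f_i(x)$ in (1.1) and in the definition of $p$, allow $\bar y_i$ either sign, and require equality in (4.1). Use $|f_i|$ in $V$ and in the definition of asymptotic feasibility, and use $|z\cdot\nabla f_i(0)|$ in $\mu$. Steps 1 and 2 go through as before. So do the two inequalities $V(x)\le c|u|$ and $\ell(x)\le f_0(x)+\bar y\cdot u$ on which Step 3 rests.

*Remark 2.* The local theorem, although not needed above, also follows from Step 1, and hence from (a), (b), (c) alone. With the same normalization,

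$$L(x,\bar y,r)\ge\delta|x|^2\quad\text{if } |x|<\min\{\varepsilon,\tfrac12\}\ \text{ and }\ r\ge4c^2(M+\delta)/\delta^2 .$$

Suppose this fails at $x$, and let $u$ attain the minimum in (1.1). Then $\ell(x)\le f_0(x)+\bar y\cdot u<\delta|x|^2\le\delta|x|/2$. By (4.2), $\delta|x|\le V(x)\le c|u|+\delta|x|/2$, so $|u|\ge\delta|x|/(2c)$. But then (4.3) gives $L(x,\bar y,r)\ge-M|x|^2+r|u|^2\ge\delta|x|^2$, a contradiction.
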